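# Tight Approximation for Fault Tolerant Facility Allocation with Requirements at Least Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In metric *fault tolerant facility allocation* (FTFA), any number of facilities may be opened at a site, and city $j$ must be connected to $r_j$ distinct facilities. Let $\alpha_r$ be the root of $\alpha=1+\frac2r\,\mathbb E(r-\Pi_{\alpha r})^+$, where $\Pi_\lambda$ is a Poisson variable of mean $\lambda$. For every $r\ge2$, we prove that $\alpha_r$ is the approximation threshold for instances whose requirements are all at least $r$ and otherwise arbitrary. For every $\varepsilon>0$, a deterministic polynomial-time algorithm achieves ratio $\alpha_r+\varepsilon$, while ratio $\alpha_r-\varepsilon$ is NP-hard. In particular, if every city must survive at least one failure, we obtain ratio 1.328. On these instances this improves the ratio 1.52 of Shen and Xu and the ratio 1.439 of Rybicki and Byrka. We obtain no improvement for instances containing a city of requirement one.

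**Key words.** approximation algorithms, facility location, fault tolerance, LP rounding, hardness of approximation

## 1. Introduction

An instance of FTFA has a set $\mathcal F$ of $n_f$ sites and a set $\mathcal C$ of $n_c$ cities. Each facility opened at site $i$ costs $f_i\ge0$. City $j$ needs connections to $r_j$ distinct facilities, which may share a site, and each connection to site $i$ costs $c_{ij}\ge0$. The task is to solve

$$
\begin{array}{ll}
\text{minimize}&\sum_i f_iy_i+\sum_{i,j}c_{ij}x_{ij}\\
\text{subject to}&\forall j:\ \sum_i x_{ij}\ge r_j,\\
&\forall i,j:\ x_{ij}\le y_i,\quad x_{ij},y_i\in\mathbb Z_{\ge0}.
\end{array}\tag{1.1}
$$

All numbers, including the requirements, are given in binary. We assume throughout that the costs are *metric*, that is, $c_{ij}\le c_{ij'}+c_{i'j'}+c_{i'j}$ for all sites $i,i'$ and cities $j,j'$.

When every $r_j=1$, this is uncapacitated facility location (UFL), so no ratio below $1.463\ldots$ is possible for FTFA unless P = NP. However, a city of requirement one tolerates no failure at all. We determine the best possible ratio when every city does ask for fault tolerance.

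**Definition 1.1.** *The problem $r$-FTFA is metric FTFA restricted to instances with $r_j\ge r$ for all $j$. The constant $\alpha_r$ is the unique solution of*

$$\alpha=1+\frac2r\,\mathbb E(r-\Pi_{\alpha r})^+,\tag{1.2}$$

*where $u^+=\max(u,0)$.*

The solution exists and is unique because the right side is continuous, decreasing in $\alpha$, and between 1 and 3.

### 1.1. Related work

For UFL, Guha and Khuller [8] established the lower bound $\alpha_1=1.463\ldots$. The clustered randomized rounding of Chudak and Shmoys [6] was developed by Byrka and Aardal [4] and by Li [12], who reached ratios 1.5 and 1.488. A recent $k$-median algorithm of OpenAI [14] implies ratio $\alpha_1+\varepsilon$, and Hajiaghayi, Mahdian, and Mirrokni [10] attained $\alpha_1$ itself. These results concern unit requirements.

FTFA is also called fault tolerant facility placement. Shen and Xu [17] state a 1.52-approximation for it, with running time proportional to the largest requirement. Liao, Shen, and Guo [13] obtained 1.52 in strongly polynomial time for equal requirements. Yan and Chrobak [18] obtained 1.575 for arbitrary requirements by LP rounding. For the variant with at most one facility per site, Byrka, Srinivasan, and Swamy [5] gave ratio 1.7245.

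The closest work is that of Rybicki and Byrka [16]. They studied the ratio as a function of the minimum requirement $r$, using a Poisson estimate and a numerically solved factor-revealing LP. Their ratio is 1.515 for $r=1$ and 1.439 for $r=2$, and it tends to one as $r$ grows. They asked for a lower bound on approximability as a function of $r>1$.

### 1.2. Our technique

We scale an optimal fractional solution, cut it into disjoint *bundles* of mass one, and open one random facility from each bundle. A city uses the facilities that open near it and makes up any shortage from a list of backup bundles.

Most of the ingredients are known:

- Disjoint unit bundles with a list for each city appear in [18] and in Hajiaghayi et al. [9].
- Choosing bundles by maximum plus average distance comes from [4], and Lemma 2.6 is a variant of the distance lemmas in [4, 12].
- The reduction to step functions is from [12].
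- The comparison with Poisson variables is used in [16, 3].

The new part is the accounting for backups. In [16], all backups of a city are charged at one common radius. We give each backup its own radius, which depends on how much mass the earlier backups actually occupy, and we use the backups in order. At each distance scale, either all the backups are already near, or the near ones contain all but less than one unit of the near mass. In the second case the analysis reduces to two scalar inequalities. These hold at the threshold $\alpha_r$ whenever $r\ge2$.

The lower bound adapts known constructions. It combines the costs 1 and 3 of [8], Feige's partition gadget [7], and the convexity argument used for multi-coverage in [2, 3]. Our version has to allow any number of facilities, including repeated ones.

### 1.3. Our results

For every $r\ge2$ we prove the following.

1. For every rational $\gamma\ge\alpha_r$, $r$-FTFA has a deterministic $\gamma$-approximation algorithm. Its running time is polynomial in the encoding lengths of the instance and of $\gamma$ (Theorem 2.9).
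2. Every constant ratio below $\alpha_r$ is NP-hard, even when all requirements equal $r$ (Theorem 3.4).
3. The integrality gap of (1.1) on $r$-FTFA is exactly $\alpha_r$ (Corollary 3.5).

The table compares the ratios. In general $\alpha_r\le1+1/\sqrt r$.

| $r$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| Shen and Xu [17] | 1.52 | 1.52 | 1.52 | 1.52 | 1.52 |
| Rybicki and Byrka [16] | 1.439 | 1.338 | 1.275 | 1.234 | 1.149 |
| [16], equal requirements only | 1.410 | 1.329 | 1.272 | 1.234 | 1.149 |
| $\alpha_r$, rounded up | **1.328** | **1.267** | **1.230** | **1.205** | **1.144** |

Section 2 gives the algorithm and its analysis. Section 3 proves the lower bounds. Section 4 discusses extensions and the case $r=1$.

## 2. Single-factor approximation

### 2.1. Problem formulation

For $z\in\mathbb R_{\ge0}^{\mathcal F}$, call $|z|=\sum_iz_i$ its *mass*. For $0<M\le|z|$, let

$$L_j(z,M)=\min\Big\{\sum_ic_{ij}u_i:\ 0\le u\le z,\ |u|=M\Big\}.$$

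This is the cost of the $M$ units of $z$ nearest to city $j$. The LP relaxation of (1.1) is then

$$\mathrm{LP}=\min\Big\{\sum_if_iy_i+\sum_jL_j(y,r_j):\ y\ge0,\ |y|\ge\max_jr_j\Big\}.\tag{2.1}$$

Note that $L_j(\gamma z,\gamma M)=\gamma L_j(z,M)$, and that the average $L_j(z,M)/M$ is nondecreasing in $M$.

By a *Bernoulli sum* we mean a sum of finitely many independent $\{0,1\}$-valued variables. We use the following theorem of Jogdeo and Samuels [11]: *if a Bernoulli sum $S$ has integer mean $q$, then $\Pr[S\ge q]\ge1/2$.* Taking a limit of binomials gives $\Pr[\Pi_q<q]\le1/2$. We also use the identities

$$\frac{d}{d\lambda}\mathbb E(k-\Pi_\lambda)^+=-\Pr[\Pi_\lambda<k],\qquad \frac{d}{d\lambda}\mathbb E(\Pi_\lambda-k)^+=\Pr[\Pi_\lambda\ge k].\tag{2.2}$$

They show that both expectations are convex in $\lambda$.

**Lemma 2.1.** *Let $S$ be a Bernoulli sum of mean $\mu$.*

(a) *$\mathbb E\psi(S)\le\mathbb E\psi(\Pi_\mu)$ for every convex $\psi$.*

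(b) *If $\mu\ge q-1+x$ for an integer $q\ge1$ and $x\in[0,1]$, then $\Pr[S\ge q]\ge x/2$.*

*Proof.* (a) For integers $k\ge0$, convexity gives $\psi(k)\ge\psi(0)+k(\psi(1)-\psi(0))$. Taking expectations at $k=\Pi_p$ proves the statement for one summand of mean $p$. Now replace the summands one at a time, conditioning on the others.

(b) By lowering success probabilities, assume $\mu=q-1+x$. We use induction on the number of nonconstant summands. The case $x=0$ is trivial, and $x=1$ is the theorem of [11]. Otherwise some summand has success probability $p\in(0,1)$. Vary $p$, and with it $x$, over the largest interval on which both stay in $[0,1]$. Both sides of the inequality are affine in $p$. At each endpoint either $x\in\{0,1\}$ or the induction hypothesis applies. ∎

For integers $k\ge0$ and reals $s\ge0$, define

$$G_k(s)=\mathbb E(k-\Pi_{k+s})^+,\qquad \delta_k=\mathbb E(\Pi_1-k)^+.$$

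Each $G_k$ is nonincreasing, and $G_0=0$. For $k\ge1$ put $s_k=k(\alpha_k-1)$. By (1.2), $s_k$ is the unique root of $s=2G_k(s)$. The next lemma contains all the numerical facts that we need.

**Lemma 2.2.** *The sequence $s_k$ is nondecreasing, $s_k\le\sqrt k$, and the sequence $\alpha_k$ is nonincreasing. Moreover, if $q\ge2$, $s=s_q$, and $\eta=((1-s)^+)^2/4$, then*

(a) *$2G_k(s)\le s$ for $1\le k\le q$;*

(b) *$\delta_k+G_k(s)+G_{k-1}(s)\le s$ for $1\le k\le q$;*

(c) *$G_q(0)+\eta\le s$.*

*Proof.* For $\sigma\ge0$, write $\Pi_{k+\sigma}=Y+Z$ with independent Poisson variables of means $k-1+\sigma$ and 1. Jensen's inequality gives $\mathbb E[(k-Y-Z)^+\mid Y]\ge(k-1-Y)^+$. When $Y=k-1$, the two sides differ by $1/e$. Hence

$$G_k(\sigma)-G_{k-1}(\sigma)\ge e^{-1}\Pr[\Pi_{k-1+\sigma}=k-1]\ge0.\tag{2.3}$$

This proves (a) and the monotonicity of $s_k$. Also $s_k\le2G_k(0)=\mathbb E|\Pi_k-k|\le\sqrt k$.

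The variable $\Pi_{\alpha k}/k$ is the mean of $k$ independent copies of $\Pi_\alpha$. A mean of $k+1$ copies is the average of its $k+1$ leave-one-out means. By Jensen's inequality, $\mathbb E(1-\Pi_{\alpha k}/k)^+$ is therefore nonincreasing in $k$, and so is $\alpha_k$.

We have $G_1(\sigma)=e^{-1-\sigma}$ and $G_2(\sigma)=(4+\sigma)e^{-2-\sigma}$. Since $2G_2(0.65)>0.657$, it follows that $s\ge s_2>0.65$.

The left side of (b) is nonincreasing in $s$, so it suffices to check (b) at any smaller argument. For $k=1,2$ we use the argument $0.65$. Here $\delta_1=1/e$ and $\delta_2=3/e-1$, and

$$e^{-1}+e^{-1.65}<0.56,\qquad (3/e-1)+4.65e^{-2.65}+e^{-1.65}<0.63.$$

For $k\ge3$ we use the argument $s_k$, where (b) reads $\delta_k\le G_k(s_k)-G_{k-1}(s_k)$. Put $p=k-1\ge2$, so that $s_k\le\sqrt k\le p$. Since $\Pr[\Pi_\lambda=p]$ decreases for $\lambda\ge p$, (2.3) gives

$$e\,\big(G_k(s_k)-G_{k-1}(s_k)\big)\ge\Pr[\Pi_{2p}=p]=\frac{(2p/e^2)^p}{p!}.$$

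On the other hand,

$$e\,\delta_k=\sum_{h\ge1}\frac h{(k+h)!}\le\frac1{(k+1)!}\sum_{h\ge1}\frac{h}{5^{h-1}}<\frac2{(p+2)!}.$$

So (b) follows from $(p+1)(p+2)(2p/e^2)^p\ge2$. The left side exceeds 3 for $p=2$ and 10 for $p=3$, and for $p\ge4$ we have $2p>e^2$.

For (c), let $p_q=\Pr[\Pi_q<q]\le1/2$. By (2.2),

$$G_q(0)\le G_q(s)+sp_q=s\,(1/2+p_q).$$

Since $2G_5(1)=418e^{-6}>1$, we have $s_5>1$. Thus for $q\ge5$ we have $\eta=0$, and (c) follows. For $q=2,3,4$, the values of $p_q$ are $3e^{-2}$, $\frac{17}2e^{-3}$, and $\frac{71}3e^{-4}$, all below $0.44$. In these cases $s-G_q(0)\ge0.06\cdot0.65>0.35^2/4\ge\eta$. ∎

### 2.2. The algorithm

Each city fixes an order of the sites by nondecreasing connection cost. For a vector $w$ with $|w|\ge1$, the *nearest unit* $u^j(w)\le w$ is obtained by taking mass from $w$ in the order of $j$ until mass one is collected. Its *priority* is

$$\tau_j(w)=\max\{c_{ij}:u^j_i(w)>0\}+\sum_ic_{ij}u^j_i(w).$$

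Among all vectors $0\le u\le w$ of mass one, the nearest unit minimizes both terms. In particular, no priority decreases when $w$ decreases.

> **Algorithm 1.** $\gamma$-approximation for $r$-FTFA.
>
> Input: an instance and a rational $\gamma\ge\alpha_r$.
>
> (1) Compute an optimal solution $y$ of (2.1).
>
> (2) Apply Algorithm 2 to $z=\gamma y$.
>
> (3) Independently for each bundle $b$, draw at most one site, choosing $i$ with probability $b_i$, and open one new facility there.
>
> (4) Connect each city $j$ to its $r_j$ nearest open facilities.

> **Algorithm 2.** Bundling.
>
> (1) Set $w\leftarrow z$.
>
> (2) While $|w|\ge1$, choose any city $j$ minimizing $\tau_j(w)$. Create the *complete* bundle $b=u^j(w)$, with *center* $j$ and priority $\tau(b)=\tau_j(w)$. Set $w\leftarrow w-b$.
>
> (3) If $w\ne0$, create a last, *incomplete* bundle $w$.

The bundles sum to $z$. There are $\lfloor|z|\rfloor\ge\max_jr_j$ complete bundles, and each opens exactly one facility. Hence the output is always feasible.

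### 2.3. Analysis

**High-level analysis.** Let $Y_i$ be the number of facilities opened at site $i$. The ratio rests on the following property of the bundling, which holds for any vector $z\ge0$.

**Claim 2.3.** *For every city $j$ and every integer $q\ge2$ with $q\alpha_q\le|z|$,*

$$\mathbb E\,L_j(Y,q)\le L_j(z,q\alpha_q).$$

**Theorem 2.4.** *Let $r\ge2$. Given Claim 2.3, the expected cost of Algorithm 1 is at most*

$$\gamma\sum_if_iy_i+\sum_j\alpha_{r_j}L_j(y,r_j)\le\gamma\cdot\mathrm{LP}.$$

*Proof.* Since $\mathbb EY=\gamma y$, the expected facility cost is the first term. Consider a city with $q=r_j$. By Lemma 2.2, $\alpha_q\le\alpha_r\le\gamma$, so $q\alpha_q\le\gamma q\le|z|$. The claim bounds its expected connection cost by

$$L_j(z,q\alpha_q)\le\frac{\alpha_q}{\gamma}L_j(z,\gamma q)=\alpha_qL_j(y,q).\qquad∎$$

**Analysis of one city.** Fix $j$ and $q$ as in the claim. Put $s=s_q$ and $M=q+s=q\alpha_q$.

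Lay out the mass of $z$ on the interval $(0,|z|]$, giving site $i$ a subinterval of length $z_i$, in the order of $j$. Divide that subinterval among the bundles, giving length $b_i$ to bundle $b$. All intervals are open on the left and closed on the right. Let $I_b$ be the union of the pieces of bundle $b$, and write $|I|$ for the length of a set $I$.

Let $d(x)$ be the cost from $j$ to the site at position $x$. Then $d$ is a nonnegative, nondecreasing step function, and

$$L_j(z,M)=\int_0^Md(x)\,dx.$$

We regard the draw of $b$ as a uniform point $X_b\in I_b$. The incomplete bundle draws such a point with probability $|I_b|$ and otherwise draws nothing. A draw is *inside* if it lies in $(0,M]$, which happens with probability $\beta_b=|I_b\cap(0,M]|$.

We define the *backup bundles* $b_1,\dots,b_q$ of $j$ in turn. Let $t_\ell$ be the least number such that

$$U_\ell=(0,t_\ell]\setminus(I_{b_1}\cup\dots\cup I_{b_{\ell-1}})$$

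has length one. Let $b_\ell$ be the earliest-created bundle $b$ for which $I_b$ meets $U_\ell$. The backup bundles are distinct, the $t_\ell$ are nondecreasing, and $t_\ell\le\ell<M$.

**Lemma 2.5.** *Each $b_\ell$ is complete, and $\tau(b_\ell)\le d(t_\ell)+\int_{U_\ell}d$.*

*Proof.* Just before $b_\ell$ is created, all the mass of $U_\ell$ is still in $w$. Thus $|w|\ge1$, so $b_\ell$ is complete and $\tau(b_\ell)\le\tau_j(w)$. The mass of $U_\ell$ forms a vector of mass one below $w$. Its maximum cost from $j$ is at most $d(t_\ell)$, and its average cost is $\int_{U_\ell}d$. The nearest unit is no worse in either respect. ∎

For a step function $g$ on $(0,M]$, define

$$D_\ell(g)=(2-\beta_{b_\ell})\,g(t_\ell)+\int_{I_{b_\ell}\cap(0,M]}g+\int_{U_\ell}g.\tag{2.4}$$

**Lemma 2.6.** *If $\beta_{b_\ell}<1$, then $\mathbb E[d(X_{b_\ell})\mid X_{b_\ell}>M]\le D_\ell(d)$.*

*Proof.* Write $I=I_{b_\ell}$, $J=I\cap(0,M]$, and $\beta=|J|$. Let $d'(x)$ be the cost from the center of $b_\ell$ to the site at $x$. Put $\rho=\max_Id'$, so that $\tau(b_\ell)=\rho+\int_Id'$. Let $\Delta=\min_I(d+d')$, and let $\nu$ be the average of $d'$ on $I\setminus J$.

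The metric inequality gives $d(x)\le\Delta+d'(x)$. So the conditional expectation is at most $\Delta+\nu$. By the definition of $\Delta$,

$$\beta\Delta+(1-\beta)\nu\le\int_J(d+d')+\int_{I\setminus J}d'=\int_Jd+\int_Id'.$$

Since $I$ meets $U_\ell$, we have $\Delta\le d(t_\ell)+\rho$. Also $\nu\le\rho$. Therefore

$$(1-\beta)\Delta+\beta\nu\le(1-\beta)d(t_\ell)+\rho.$$

Add the two inequalities and apply Lemma 2.5. ∎

Connecting to the $q$ nearest facilities costs no more than the following rule. Let $N$ be the number of inside draws.

- If $N\ge q$, use the $q$ leftmost inside draws.
- If $N<q$, use all inside draws. Then, among the backup bundles whose draws are not inside, *call* the $q-N$ of smallest index and use their draws.

At most $N$ backup bundles draw inside, so enough can be called, and the rule always selects $q$ distinct facilities. Let $A_\ell$ be the event that $b_\ell$ is called. Define

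$$\Phi(g)=\mathbb E\sum_{b:\ X_b\text{ inside and used}}g(X_b)+\sum_{\ell=1}^q\Pr[A_\ell]\,D_\ell(g).$$

The event $A_\ell$ depends only on which bundles draw inside. Hence, conditioned on $A_\ell$, the point $X_{b_\ell}$ is uniform on $I_{b_\ell}\setminus(0,M]$. Lemma 2.6 now gives

$$\mathbb E\,L_j(Y,q)\le\Phi(d).\tag{2.5}$$

From here on the sets $I_b$ and $U_\ell$, the numbers $t_\ell$, and the rule are held fixed. Then $\Phi$ is linear in $g$, and we can examine one step at a time.

**Lemma 2.7.** *For $0\le m<M$, let $\chi_m$ be the indicator function of $(m,M]$. Then $\Phi(\chi_m)\le M-m$.*

*Proof.* Let $N_0$ be the number of draws in $(0,m]$. It is a Bernoulli sum of mean $m$. The rule uses $\min(q,N_0)$ of these draws, at no charge. The number of its other connections has expectation

$$\mathbb E(q-N_0)^+=q-m+\mathbb E(N_0-q)^+.\tag{2.6}$$

Put $\omega_b=|I_b\cap(m,M]|$, so that $\sum_b\omega_b=M-m$. Let $a$ be the number of indices $\ell$ with $t_\ell\le m$. By (2.4),

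$$D_\ell(\chi_m)=\omega_{b_\ell}\le1\quad(\ell\le a),\qquad D_\ell(\chi_m)\le3-|U_\ell\cap(0,m]|\quad(\ell>a).\tag{2.7}$$

Let $\eta$ be as in Lemma 2.2. There are three cases.

*Case 1: $a<q$.* Put $k=q-a$ and

$$\theta=|(0,m]\setminus(I_{b_1}\cup\dots\cup I_{b_a})|.$$

Since $t_{a+1}>m$, we have $\theta=|U_{a+1}\cap(0,m]|<1$.

For $0\le p\le q$, let $K_p$ be the number of called bundles of index greater than $p$. Charge 1 to every connection counted in (2.6). By (2.7), a call to $b_{a+1}$ needs at most $2-\theta$ more, and a later call needs at most 2 more. Hence

$$\Phi(\chi_m)\le q-m+\mathbb E(N_0-q)^++(2-\theta)\,\mathbb EK_a+\theta\,\mathbb EK_{a+1}.\tag{2.8}$$

Let $N^{(p)}$ count the inside draws of bundles other than $b_1,\dots,b_p$. Exactly $p-(N-N^{(p)})$ of the first $p$ backups are available to be called, and they are called first. Therefore $K_p=(q-p-N^{(p)})^+$. Since $\mathbb EN^{(p)}\ge M-p=(q-p)+s$, Lemma 2.1(a) gives

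$$\mathbb EK_p\le G_{q-p}(s).$$

The bundles $b_1,\dots,b_a$ contribute at most $a$ to $N_0$. The others contribute a Bernoulli sum of mean $\theta$. Lemma 2.1(a) and convexity in the Poisson mean give

$$\mathbb E(N_0-q)^+\le\mathbb E(\Pi_\theta-k)^+\le\theta\delta_k.$$

Substituting into (2.8) and using Lemma 2.2(a) and (b), we obtain

$$\Phi(\chi_m)\le q-m+(1-\theta)\cdot2G_k(s)+\theta\big(\delta_k+G_k(s)+G_{k-1}(s)\big)\le q-m+s.$$

*Case 2: $a=q$ and $m\le q+\eta$.* By (2.7), no connection is charged more than 1. Using (2.6), Lemma 2.1(a), (2.2), and Lemma 2.2(c), in that order,

$$\Phi(\chi_m)\le q-m+\mathbb E(\Pi_m-q)^+\le q-m+G_q(0)+\eta\le q-m+s.$$

The middle step also uses $\mathbb E(\Pi_q-q)^+=G_q(0)$.

*Case 3: $a=q$ and $m>q+\eta$.* For a bundle $b$, let $S_b$ and $S'_b$ count the draws of the other bundles in $(0,m]$ and in $(0,M]$, respectively. Both counts are independent of the draw of $b$.

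A draw of $b$ in $(m,M]$ is used only if $S_b<q$. The bundle $b$ is called only if it does not draw inside and $S'_b<q$. By (2.7),

$$\Phi(\chi_m)\le\sum_b\omega_b\Big(\Pr[S_b<q]+(1-\beta_b)\Pr[S'_b<q]\Big).\tag{2.9}$$

Fix $b$ and write $\beta=\beta_b$. We have $\mathbb ES_b\ge q+\eta-\beta$ and $\mathbb ES'_b=q+s-\beta$. Lemma 2.1(b) gives

$$\Pr[S_b\ge q]\ge\frac{1-\beta+\min(\beta,\eta)}2,\qquad \Pr[S'_b<q]\le\frac{1+(\beta-s)^+}2.$$

The product $(1-\beta)(\beta-s)^+$ is at most $\beta$, and by the arithmetic–geometric mean inequality it is at most $\eta$. Consequently $(1-\beta)\Pr[S'_b<q]\le\Pr[S_b\ge q]$. So the coefficient of each $\omega_b$ in (2.9) is at most 1, and $\Phi(\chi_m)\le M-m$. ∎

**Performance of Algorithm 1.** On $(0,M]$, the function $d$ is a finite nonnegative combination of functions $\chi_m$ with $0\le m<M$. Since $\int_0^M\chi_m=M-m$, inequality (2.5), linearity, and Lemma 2.7 give

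$$\mathbb E\,L_j(Y,q)\le\Phi(d)\le\int_0^Md=L_j(z,M).$$

This proves Claim 2.3. It remains to bound the running time and remove the randomness.

**Lemma 2.8.** *A solution whose cost is at most the expected cost of Algorithm 1 can be found deterministically, in time polynomial in the encoding lengths of the instance and $\gamma$.*

*Proof.* Suppose Algorithm 2 creates a complete bundle supported on a single site $i$. As long as $w_i\ge1$, its center keeps the same nearest unit, and no other priority decreases. We may therefore create all these identical bundles in one step, after which $w_i<1$. This happens at most once per site.

Every other complete bundle exhausts the first site in its support. Thus at most $2n_f$ steps suffice, and at most $n_f+1$ bundles have a random outcome. All entries remain multiples of $1/Q$, where $Q$ is a common denominator of $z$.

Fix the random outcomes one at a time, always choosing one of least conditional expected cost. The facility cost is linear in the outcomes. City $j$ pays $\int_0^\infty(r_j-N_j(t))^+dt$, where $N_j(t)$ counts the open facilities at cost at most $t$ from $j$. The integrand is constant between consecutive values of $c_{ij}$ and vanishes beyond the largest.

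Under any conditioning, $N_j(t)$ is a known integer plus a sum of at most $n_f+1$ independent Bernoulli variables. Dynamic programming computes its distribution exactly in polynomial time. ∎

Theorem 2.4 and Lemma 2.8 give our upper bound.

**Theorem 2.9.** *Let $r\ge2$, and let $\gamma\ge\alpha_r$ be rational. For every instance of $r$-FTFA, a solution of cost at most $\gamma\cdot\mathrm{LP}$ can be computed deterministically, in time polynomial in the encoding lengths of the instance and $\gamma$.*

## 3. Hardness of approximation

Fix $r\ge1$. Put $H(\lambda)=\mathbb E(r-\Pi_\lambda)^+$ and $M=r\alpha_r$, so that $M=r+2H(M)$. Let $\varphi_0=-2H'(M)>0$.

The convex function $\varphi_0\lambda+r+2H(\lambda)$ has its minimum at $\lambda=M$, where its value is $(1+\varphi_0)M$. Evaluating it at $\lambda h/(h-1)$ shows that, for all $\varphi\ge\varphi_0$, $h\ge2$, and $\lambda\ge0$,

$$\varphi\lambda+r+2H\Big(\frac{\lambda h}{h-1}\Big)\ge\Big(1-\frac1h\Big)(1+\varphi_0)M.\tag{3.1}$$

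### 3.1. The reduction

A *label cover* instance consists of a biregular bipartite graph $(V,W,E)$, alphabets $A$ and $B$, and a map $\pi_{vw}:A\to B$ for each edge $vw$. A labeling $\sigma$ gives the vertices of $V$ labels in $A$ and those of $W$ labels in $B$. It satisfies the edge $vw$ if $\pi_{vw}(\sigma(v))=\sigma(w)$.

We use the standard consequence of the PCP theorem and parallel repetition [1, 15], in the regular form of [7]: *for every $\xi>0$ there are fixed alphabets for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where no labeling satisfies more than a $\xi$ fraction.*

Fix an integer $h\ge2$ and a rational $\varphi\ge\varphi_0$. A *test* is a tuple $T=(w,v_1,\dots,v_h)$, where $w\in W$ and the $v_p$ are neighbors of $w$, with repetitions allowed. We build the following instance.

- The sites are the pairs $(v,a)\in V\times A$.
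- The cities are the pairs $(T,x)$, where $T$ is a test and $x$ is a map $B\to\{1,\dots,h\}$. Every requirement is $r$.
- Site $(v,a)$ is *adjacent* to city $(T,x)$ if some $p$ satisfies $v_p=v$ and $x(\pi_{vw}(a))=p$. Adjacent pairs have connection cost 1, and all other pairs have cost 3.
- Every facility costs $\varphi n_c/|V|$.

The instance is metric and has polynomial size. A city with $N$ adjacent open facilities pays at least $r+2(r-N)^+$.

### 3.2. Analysis

**Lemma 3.1.** *If some labeling satisfies all edges, then there is a solution of cost $(1+\varphi)rn_c$.*

*Proof.* Open $r$ facilities at each site $(v,\sigma(v))$. City $(T,x)$ is adjacent to $(v_p,\sigma(v_p))$ for $p=x(\sigma(w))$, so it pays $r$. ∎

**Lemma 3.2.** *Let $Z_1,\dots,Z_t$ be independent Bernoulli variables of mean $1/h$, and let $k_1,\dots,k_t$ be nonnegative integers with sum $K$. Then*

$$\mathbb E\Big(r-\sum_ik_iZ_i\Big)^+\ge H\Big(\frac K{h-1}\Big).$$

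*Proof.* Let $Z^{(1)},\dots,Z^{(k)}$ be independent copies of $Z_i$. For convex $\psi$, Jensen's inequality gives $\psi(\sum_pZ^{(p)})\le\frac1k\sum_p\psi(kZ^{(p)})$. So replacing each $k_iZ_i$ by a sum of $k_i$ independent copies does not increase the expectation.

Since $e^{-1/(h-1)}\le1-1/h$, each of the $K$ copies is stochastically dominated by $\Pi_{1/(h-1)}$. The lemma follows because $(r-u)^+$ is nonincreasing in $u$. ∎

**Lemma 3.3.** *Let $\Lambda=(1+\varphi_0)M/\varphi_0$ and $L\ge1$. If no labeling satisfies more than a $\xi$ fraction of the edges, then every solution costs at least*

$$n_c\Big[\Big(1-\frac1h\Big)(1+\varphi_0)M-2r\Big(\frac{h\Lambda}L+h^2L^2\xi\Big)\Big].$$

*Proof.* Consider a solution with $\lambda|V|$ facilities. Its facility cost is $\varphi\lambda n_c$, so we may assume $\lambda\le\Lambda$. Let $y_v$ be the number of facilities at the sites $(v,\cdot)$, and let $A_v$ be the set of labels $a$ for which $(v,a)$ holds a facility.

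Say that a test *clashes* at positions $p\ne p'$ if $\pi_{v_pw}(A_{v_p})$ and $\pi_{v_{p'}w}(A_{v_{p'}})$ intersect. We first bound the probability $\kappa$ that a uniformly random test has a clash.

By biregularity, each $v_p$ is uniform in $V$. So the probability that some $y_{v_p}$ exceeds $L$ is at most $h\Lambda/L$. Next fix $p\ne p'$, and let $\zeta$ be the probability of a clash at $p,p'$ with $y_{v_p},y_{v_{p'}}\le L$.

Label each $v$ by a uniform element of $A_v$. Independently, label each $w$ by choosing a uniform neighbor $v'$ and projecting a fresh uniform element of $A_{v'}$. Use arbitrary labels when these sets are empty. The expected fraction of satisfied edges is at least $\zeta/L^2$, so $\zeta\le L^2\xi$. Hence

$$\kappa\le h\Lambda/L+h^2L^2\xi.$$

Now fix a test $T$ with no clash, and let $K_T=\sum_py_{v_p}$. A vertex with $y_v>0$ occurs in $T$ at most once. Group the $K_T$ facilities by the projection $b\in B$ of their label. All facilities in group $b$ belong to a single position $p(b)$, and they are adjacent to $(T,x)$ exactly when $x(b)=p(b)$.

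For uniform $x$ these events are independent, each with probability $1/h$. Lemma 3.2 gives $\mathbb E_x(r-N)^+\ge H(K_T/(h-1))$.

Over all tests, $K_T$ has mean $\lambda h$. Since $H$ is convex and at most $r$, a uniformly random city satisfies

$$\mathbb E(r-N)^+\ge H\Big(\frac{\lambda h}{h-1}\Big)-r\kappa.$$

The total cost is at least $n_c[\varphi\lambda+r+2\,\mathbb E(r-N)^+]$, and (3.1) completes the proof. ∎

**Theorem 3.4.** *For every $r\ge1$ and $\varepsilon>0$, it is NP-hard to approximate $r$-FTFA within $\alpha_r-\varepsilon$. This holds even when all requirements equal $r$ and all facility costs are equal.*

*Proof.* Choose $\varphi$ close to $\varphi_0$, then $h$ large, then $L$ large, and finally $\xi$ small. The ratio of the bounds in Lemmas 3.3 and 3.1 then exceeds $M/r-\varepsilon=\alpha_r-\varepsilon$. ∎

**Corollary 3.5.** *For $r\ge2$, the integrality gap of (1.1) on $r$-FTFA is exactly $\alpha_r$.*

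*Proof.* The upper bound follows from Theorem 2.9 by letting $\gamma$ decrease to $\alpha_r$.

For the lower bound we use a variant of the instances examined numerically in [16]. Take sites $1,\dots,n_f$ and one city of requirement $r$ for each $x\in\{1,\dots,h\}^{n_f}$. Let $c_{ix}=1$ if $x_i=1$, and $c_{ix}=3$ otherwise. Let every facility cost $\varphi n_c/h$.

By Lemma 3.2 and (3.1), an integral solution with $\lambda h$ facilities costs at least $n_c(1-1/h)(1+\varphi_0)M$, whatever $\lambda$ is. By the law of large numbers, the fractional solution $y_i=rh/n_f$ costs $n_c((1+\varphi)r+o(1))$ as $n_f\to\infty$. Now let $h\to\infty$ and $\varphi\to\varphi_0$. ∎

## 4. Discussion

### 4.1. Weighted cities and a facility budget

Claim 2.3 holds for each city separately. Theorem 2.9 therefore remains true when each city's connection cost is multiplied by an arbitrary nonnegative rational weight.

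The fault tolerant $k$-facility allocation problem of [17] allows at most $k$ facilities in total. Add the constraint $|y|\le k$ to (2.1). Algorithm 2 then creates at most $\lceil\gamma k\rceil$ bundles. So if all requirements are at least $r\ge2$ and $\gamma\ge\alpha_r$, we obtain cost at most $\gamma$ times the optimum using at most $\lceil\gamma k\rceil$ facilities. This is a bicriteria guarantee, since it may exceed the budget.

### 4.2. Cities of requirement one

The proof of Claim 2.3 uses the choice $s=s_q$ and the assumption $q\ge2$ only through inequalities (a)–(c) of Lemma 2.2. For $q=1$, inequality (b) reads $e^{-1}+e^{-1-s}\le s$, which fails at $s_1=0.463\ldots$. All three inequalities hold for $q=1$ at $s=0.575$. On unrestricted instances our analysis therefore only recovers the ratio 1.575 of [18]. It becomes tight from $r=2$ onward, where the available surplus $s_2=0.654\ldots$ already exceeds $0.575$.
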